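# THE EQUIVALENCE OF STRONG AND WEAK OPTIMAL CONTROL PROBLEMS: A DIRECT PROOF BY EXTREME POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a feasible relaxed control problem with continuous dynamics and cost, in which state, time and control range over a compact set. Lewis and Vinter showed that it has the same value as a linear program over Radon measures, and that the extreme points of this program are trajectory-control pairs. We give a short direct proof. At an extreme measure, the derivatives of test functions along the dynamics are dense in $L^1$. The chain rule then forces the measure to occupy a single state at almost every time. No approximating curves, value function or measures on path space are needed, and the existence of an optimal control is obtained along the way.

The argument covers compact initial and target sets, state constraints and differential inclusions. For a fixed initial point, one more use of the Hahn–Banach theorem gives Lewis and Vinter's necessary and sufficient condition for optimality.

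## A STATEMENT OF CONTRIBUTIONS

The theorems are those of Lewis's thesis [Le], much of which is joint work with Vinter [VL 1], [VL 2], [LV]. The contribution here is the method of proof, namely Proposition (3.4) and its companion Lemma (4.2). We know of no earlier appearance of these two arguments. Lemma (3.3) is Douglas's criterion [Do], and the identity (3.2) is standard for continuity equations. Part II uses the customary Hahn–Banach approach to linear programming duality. All of these are proved in full below.

## THE STRUCTURE OF THE PAPER

Part I proves the equivalence theorem. For fixed end points the whole proof is Chapter 3, and Chapters 4 and 5 reduce the more general problems to that case. Part II deduces the condition of dynamic programming type.

## NOTATION

Throughout, $Z$ is a compact subset of $\mathbb R^n\times\mathbb R\times\mathbb R^m$, with points $(x,t,u)$, and $f:Z\to\mathbb R^n$ and $\ell:Z\to\mathbb R$ are continuous. We write $y=(x,t)$, and denote components by $x^j$, $f^j$. The space of continuously differentiable functions on $\mathbb R^{n+1}$ is $C^1$. For $\phi\in C^1$ put

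$$L\phi(x,t,u)\triangleq\phi_t(x,t)+\phi_x(x,t)\cdot f(x,t,u).$$

Measures are finite Borel measures with the weak* topology, and $\overline{\rm co}$ denotes the closed convex hull. The value of a problem (P) is $\eta(P)$.

Besides elementary analysis, we use the following textbook results. See [Ru 1] and [Ru 2] for the first three and [AGS, Thm. 5.3.1] for the last.

*Alaoglu and Krein–Milman.* A bounded, weak* closed set of measures on a compact metric space is weak* compact. If it is also convex and non-empty, it has extreme points and is their closed convex hull.

*Hahn–Banach.* If $\mu\ge0$ and a subspace of $L^1(\mu)$ is not dense, it is annihilated by a non-zero $w\in L^\infty(\mu)$. If $p$ is a finite sublinear functional on a real vector space and $v$ is a vector, there is a linear $\Lambda\le p$ with $\Lambda(v)=p(v)$.

*Riesz.* A positive linear functional on the continuous functions on a compact metric space is integration against a positive measure.

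*Disintegration.* Let $\mu\ge0$ be a measure on $Z$ whose $t$-marginal is Lebesgue measure on $[t_0,t_1]$. Then $\mu=\int_{t_0}^{t_1}\mu_\tau\,d\tau$ for a Borel family of probability measures $\mu_\tau$ on $Z$, with $\mu_\tau$ carried by $\{t=\tau\}$ for almost every $\tau$.

---

# PART I. THE EQUIVALENCE THEOREM

## Chapter 0. INTRODUCTION

Integration along an admissible trajectory-control pair defines a positive measure. By the fundamental theorem of calculus this measure satisfies a family of linear equations. The weak problem minimizes the cost over all positive solutions of these equations. The question is whether the enlargement can lower the minimum.

Three methods are known for showing that it cannot.

The original one [Le], [VL 1] passes to a parametric variational problem and applies Young's approximation and representation theorems for generalized flows [You]. It then undoes the parametrization and recovers a control by Filippov's lemma. In [Le, §5.4] Lewis expresses the wish for a more direct derivation, and some doubt that one exists.

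The second method constructs smooth subsolutions of a Hamilton–Jacobi equation by mollification. Vinter [Vi] simplified the proof in this way, using techniques of Fleming and Vermes [FV]. Bernard [Be, §5] gives a concise argument of this type. He separates by a hyperplane, forms a value function, and smooths it while preserving the dynamic programming inequality. Constraints are then recovered from an integral representation over generalized curves. The equality of values in [AKR] is deduced from his theorem.

The third method is that of the superposition principle [AGS, Thm. 8.2.1]. Here one smooths the measure, solves the resulting differential equations, proves tightness on path space and identifies the limit.

Each method builds an auxiliary object for an arbitrary feasible measure or an arbitrary cost. We examine only an extreme measure. For such a measure the trajectory can be written down at once, as the integral of the mean velocity, and a single estimate shows that the measure lies on it.

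Extreme points have been used in this subject before. Rubio [Rub] approaches them through problems with finitely many constraints and polygonal arcs, as described in [Le, §5.4]. Bredies, Carioni, Fanzon and Romero [BCFR] show that the extreme points of a related set lie on single curves, but deduce this from the superposition principle. Bonicatto and Gusev [BG] determine extreme points first and decompose afterwards, as we do. Their argument concerns divergence-free measures in the plane and rests on the coarea formula.

Our tool is the link between extremality and $L^1$ density [Do], often also attributed to Naimark. The same link underlies the martingale representation theorem of Jacod and Yor [JY]. We combine it with an $L^1$ estimate obtained from the chain rule, which is the smooth case of the renormalization device of DiPerna and Lions [DL]. Bouchut and Crippa [BC] relate that device to smooth approximation and uniqueness for transport equations.

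## Chapter 1. THE LAGRANGE CONTROL PROBLEM

In Chapters 1 to 3 the end points $y_0=(x_0,t_0)$ and $y_1=(x_1,t_1)$ are fixed, $t_0<t_1$, and $Z\subset\{t_0\le t\le t_1\}$.

A *relaxed control* is a family of probability measures $\nu_t$ on $\mathbb R^m$ such that $t\mapsto\int h(t,u)\,d\nu_t(u)$ is Lebesgue measurable for every bounded continuous $h$. The Strong Problem (S) is to minimize

$$\int_{t_0}^{t_1}\!\int \ell(x(t),t,u)\,d\nu_t(u)\,dt \tag{S1}$$

over absolutely continuous $x(\cdot)$ and relaxed controls $\nu$ satisfying

$$\dot x(t)=\int f(x(t),t,u)\,d\nu_t(u)\ \text{ a.e.},\qquad x(t_0)=x_0,\quad x(t_1)=x_1, \tag{S2}$$

$$\nu_t\{u:(x(t),t,u)\in Z\}=1\ \text{ a.e.} \tag{S3}$$

Such pairs are called *admissible*. Each defines a positive measure $\mu$ on $Z$ by

$$\int g\,d\mu=\int_{t_0}^{t_1}\!\int g(x(t),t,u)\,d\nu_t(u)\,dt,\qquad g\in C(Z). \tag{1.1}$$

The set of these measures is denoted by $\mathcal S$.

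**Note.** In [Le, Ch. 1] the controls range over a compact set $\Omega$, and the hypothesis (H) provides a minimizing sequence with trajectories in a compact set $A$. This is the case $Z=A\times[t_0,t_1]\times\Omega$. By (H) an admissible pair exists, and confining trajectories to $A$ does not change the value. A solution of (S) therefore also solves the problem without that confinement.

## Chapter 2. THE WEAK FORMULATION

The Weak Problem (W) is to minimize $\int\ell\,d\mu$ over the set $\mathcal W$ of positive measures on $Z$ such that

$$\int L\phi\,d\mu=\phi(y_1)-\phi(y_0)\qquad\text{for all }\phi\in C^1. \tag{W3}$$

We keep the label used in [Le]. The choice $\phi=t$ gives $\mu(Z)=t_1-t_0$, so the norm bound imposed there holds automatically.

Along an admissible pair, $\int L\phi(x(t),t,u)\,d\nu_t(u)$ is the derivative of $\phi(x(t),t)$ almost everywhere. Hence $\mathcal S\subset\mathcal W$ and $\eta(W)\le\eta(S)$. The two results to be proved carry the same numbers as in [Le].

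**Theorem (2.1).** *Suppose that an admissible pair exists. Then the minima in (S) and (W) are attained, and $\eta(W)=\eta(S)$. The measure (1.1) of any solution of (S) is a solution of (W).*

**Theorem (2.2).** *The set $\mathcal W$ is convex and weak\* compact, each of its extreme points belongs to $\mathcal S$, and $\mathcal W=\overline{\rm co}\,\mathcal S$.*

## Chapter 3. EXTREME POINTS OF THE WEAK PROBLEM

### §3.1 Properties of the Admissible Set $\mathcal W$

The size of a test function at an intermediate time can be estimated from either end of the interval.

**Lemma (3.1).** *Every $\mu\in\mathcal W$ has a disintegration $\mu=\int_{t_0}^{t_1}\mu_\tau\,d\tau$. For almost every $\tau$, the following hold for all $\phi\in C^1$:*

$$\text{(a)}\qquad\int|\phi|\,d\mu_\tau\le|\phi(y_0)|+\int_{\{t<\tau\}}|L\phi|\,d\mu,$$

$$\text{(b)}\qquad\int|\phi|\,d\mu_\tau\le|\phi(y_1)|+\int_{\{t\ge\tau\}}|L\phi|\,d\mu.$$

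**Proof.** For $h\in C(\mathbb R)$ put $\theta(t)=\int_t^{t_1}h$. Testing (W3) with $\theta$ gives $\int h(t)\,d\mu=\int_{t_0}^{t_1}h$. So the $t$-marginal of $\mu$ is Lebesgue measure, and the disintegration exists.

Testing with $\theta\phi$ gives $\int h\phi\,d\mu=\theta(t_0)\phi(y_0)+\int\theta\,L\phi\,d\mu$. By Fubini's theorem this reads

$$\int_{t_0}^{t_1}h(\tau)\Big[\int\phi\,d\mu_\tau\Big]d\tau=\int_{t_0}^{t_1}h(\tau)\Big[\phi(y_0)+\int_{\{t<\tau\}}L\phi\,d\mu\Big]d\tau .$$

Since $h$ is arbitrary, for almost every $\tau$ we have

$$\int\phi\,d\mu_\tau=\phi(y_0)+\int_{\{t<\tau\}}L\phi\,d\mu=\phi(y_1)-\int_{\{t\ge\tau\}}L\phi\,d\mu, \tag{3.2}$$

where the second equality is (W3). One null set serves for all polynomials with rational coefficients. These approximate any $\phi\in C^1$, with its first derivatives, uniformly on compact sets. The same null set therefore serves for all $\phi$.

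Now apply (3.2) to $\psi=(\phi^2+\varepsilon^2)^{1/2}$. The chain rule gives $L\psi=(\phi/\psi)L\phi$, so $|L\psi|\le|L\phi|$. Letting $\varepsilon\to0$ yields (a) and (b). □

**Lemma (3.3)** (Douglas). *If $\mu$ is an extreme point of $\mathcal W$, then $\{L\phi:\phi\in C^1\}$ is dense in $L^1(\mu)$.*

**Proof.** Otherwise there is a non-zero $w\in L^\infty(\mu)$ with $|w|\le1$ and $\int wL\phi\,d\mu=0$ for all $\phi$. Then $(1+w)\mu$ and $(1-w)\mu$ are distinct members of $\mathcal W$ with midpoint $\mu$. □

### §3.2 Reconstruction of a Trajectory

**Proposition (3.4).** *Every extreme point $\mu$ of $\mathcal W$ belongs to $\mathcal S$.*

**Proof.** Define

$$\xi(\tau)\triangleq x_0+\int_{\{t<\tau\}}f\,d\mu,\qquad t_0\le\tau\le t_1 .$$

Fix a time $\tau$ at which (a) and (b) of Lemma (3.1) hold, an index $j$, and $\varepsilon>0$. By Lemma (3.3), some $L\phi$ is within $\varepsilon$ of $f^j1_{\{t<\tau\}}$ in $L^1(\mu)$. That is,

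$$\int_{\{t<\tau\}}|f^j-L\phi|\,d\mu+\int_{\{t\ge\tau\}}|L\phi|\,d\mu<\varepsilon .$$

Add a constant to $\phi$ so that $\phi(y_0)=x_0^j$. Then (W3) gives

$$|\phi(y_1)-\xi^j(\tau)|=\Big|\int L\phi\,d\mu-\int_{\{t<\tau\}}f^j\,d\mu\Big|<\varepsilon .$$

Apply (a) to $x^j-\phi$, which vanishes at $y_0$. Apply (b) to $\phi-\xi^j(\tau)$, which differs from $\phi$ by a constant. Since $Lx^j=f^j$,

$$
\begin{aligned}
\int|x^j-\xi^j(\tau)|\,d\mu_\tau
&\le\int|x^j-\phi|\,d\mu_\tau+\int|\phi-\xi^j(\tau)|\,d\mu_\tau\\
&\le\int_{\{t<\tau\}}|f^j-L\phi|\,d\mu+|\phi(y_1)-\xi^j(\tau)|+\int_{\{t\ge\tau\}}|L\phi|\,d\mu\\
&<2\varepsilon .
\end{aligned}
$$

As $\varepsilon$ and $j$ are arbitrary, $\mu_\tau$ is carried by $\{x=\xi(\tau)\}$.

Let $\nu_\tau$ be the $u$-marginal of $\mu_\tau$. This is a relaxed control, and we have shown that $\mu_\tau=\delta_{(\xi(\tau),\tau)}\otimes\nu_\tau$ for almost every $\tau$. Hence (1.1) holds for the pair $(\xi,\nu)$. So does (S3), because $\mu_\tau$ is carried by $Z$. The definition of $\xi$ becomes

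$$\xi(\tau)=x_0+\int_{t_0}^{\tau}\!\int f(\xi(t),t,u)\,d\nu_t(u)\,dt .$$

Finally, $\xi(t_1)=x_0+\int f\,d\mu=x_1$, by (W3) with $\phi=x^j$. This proves (S2). □

### §3.3 Completion of the Proof of Equivalence

The set $\mathcal W$ is convex and weak* closed, and its members have mass $t_1-t_0$. It is therefore compact. The Krein–Milman theorem and Proposition (3.4) give $\mathcal W\subset\overline{\rm co}\,\mathcal S$. The reverse inclusion follows from $\mathcal S\subset\mathcal W$. This proves Theorem (2.2).

If an admissible pair exists, $\mathcal W$ is non-empty. The minimizers of $\int\ell\,d\mu$ then form a non-empty compact convex set, which has an extreme point $\mu^*$. This point is also extreme in $\mathcal W$, since two members of $\mathcal W$ whose midpoint is a minimizer are both minimizers. Hence $\mu^*\in\mathcal S$, and

$$\eta(S)\le\int\ell\,d\mu^*=\eta(W)\le\eta(S).$$

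Both minima are thus attained and equal. Any solution of (S) gives a member of $\mathcal W$ with cost $\eta(W)$. This proves Theorem (2.1). □

## Chapter 4. GENERAL BOUNDARY CONDITIONS

### §4.1 The Two Problems

Now let $Z$ be any compact set, let $\Gamma_0,\Gamma_1\subset\mathbb R^{n+1}$ be compact, and let $\chi\in C(\Gamma_1)$.

In problem (S′) the end points $y_0\in\Gamma_0$ and $y_1\in\Gamma_1$ are chosen along with the pair, subject to $t_0\le t_1$. The cost is (S1) plus $\chi(y_1)$. If $t_0=t_1$, the trajectory is a single point of $\Gamma_0\cap\Gamma_1$ and its measure is zero. Let $\mathcal S'$ be the set of triples $(\mu,\delta_{y_0},\delta_{y_1})$ arising from admissible pairs.

Problem (W′) is to minimize $\int\ell\,d\mu+\int\chi\,d\beta_1$ over the set $\mathcal W'$ of triples $(\mu,\beta_0,\beta_1)$. Here $\mu$ is a positive measure on $Z$, each $\beta_i$ is a probability measure on $\Gamma_i$, and

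$$\int L\phi\,d\mu=\int\phi\,d\beta_1-\int\phi\,d\beta_0\qquad\text{for all }\phi\in C^1. \tag{W3′}$$

We regard a triple as one measure on the disjoint union of $Z$, $\Gamma_0$ and $\Gamma_1$. As before, $\mathcal S'\subset\mathcal W'$.

**Theorem (4.1).** *The set $\mathcal W'$ is convex and weak\* compact, its extreme points belong to $\mathcal S'$, and $\mathcal W'=\overline{\rm co}\,\mathcal S'$. If (S′) has an admissible pair, then both minima are attained, $\eta(W')=\eta(S')$, and every solution of (S′) gives a solution of (W′).*

### §4.2 Reduction to Fixed End Points

**Lemma (4.2).** *If $(\mu,\beta_0,\beta_1)$ is extreme in $\mathcal W'$, then $\beta_0$ and $\beta_1$ are point masses.*

**Proof.** We first show that the triples $(L\phi,\ \phi+c_0,\ \phi+c_1)$, with $\phi\in C^1$ and $c_0,c_1\in\mathbb R$, are dense in $L^1(\mu)\times L^1(\beta_0)\times L^1(\beta_1)$. If not, there are $w,w_0,w_1$ in the corresponding $L^\infty$ spaces, bounded by 1 and not all zero, such that

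$$\int wL\phi\,d\mu=\int w_1(\phi+c_1)\,d\beta_1-\int w_0(\phi+c_0)\,d\beta_0$$

for all $\phi,c_0,c_1$. Varying the constants gives $\int w_i\,d\beta_i=0$. The two triples $\big((1\pm w)\mu,(1\pm w_0)\beta_0,(1\pm w_1)\beta_1\big)$ then belong to $\mathcal W'$, which contradicts extremality.

Next, apply (W3′) to $(\phi^2+\varepsilon^2)^{1/2}$ and let $\varepsilon\to0$. This gives

$$\Big|\int|\phi|\,d\beta_1-\int|\phi|\,d\beta_0\Big|\le\int|L\phi|\,d\mu. \tag{4.3}$$

Let $q$ be a coordinate function on $\mathbb R^{n+1}$. By density, and after absorbing $c_0$ into $\phi$, there are $\phi_k\in C^1$ and constants $a_k$ with

$$(L\phi_k,\ \phi_k,\ \phi_k+a_k)\to(0,0,q).$$

By (4.3), $\phi_k\to0$ in $L^1(\beta_1)$. Hence $a_k\to q$ in $L^1(\beta_1)$, and $q$ is constant $\beta_1$-almost everywhere. This holds for every coordinate, so $\beta_1$ is a point mass. The argument is symmetric in $\beta_0$ and $\beta_1$. □

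**Proof of Theorem (4.1).** Testing (W3′) with $\phi=t$ bounds $\mu(Z)$. So the closed convex set $\mathcal W'$ is compact.

By Lemma (4.2), an extreme point has the form $(\mu,\delta_{y_0},\delta_{y_1})$ with $y_i=(x_i,t_i)\in\Gamma_i$. Moreover $t_1-t_0=\mu(Z)\ge0$. If $t_1=t_0$, then $\mu=0$, and (W3′) gives $y_0=y_1$. The triple then lies in $\mathcal S'$.

If $t_1>t_0$, test with a primitive of $t\mapsto\operatorname{dist}(t,[t_0,t_1])$. This shows that $\mu$ is carried by $Z\cap\{t_0\le t\le t_1\}$. Thus $\mu$ belongs to the set $\mathcal W$ of Chapter 2 formed with this compact set and the end points $y_0,y_1$. It is extreme there, since a decomposition of $\mu$ would decompose the triple. By Proposition (3.4), the triple lies in $\mathcal S'$.

The argument of §3.3 now applies to $\mathcal W'$ and its continuous linear cost, and gives the remaining assertions. □

**Remark.** The problem of [Le, Ch. 6] has $\Gamma_0=\{y_0\}$ and $\chi=0$, with the target made compact by hypothesis (H). Its admissible measures are the first components of the triples in $\mathcal W'$, so its value is $\eta(W')$. A general $\Gamma_0$ gives the problem of [Le, §A5.4]. A general $\chi$ gives the problems of Mayer and Bolza.

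## Chapter 5. A WIDER CLASS OF DYNAMIC CONSTRAINTS

No product structure of $Z$ has been used. The three extensions in [Le, Ch. 7] are therefore obtained by choosing $Z$ suitably. Let $\underline A\subset\mathbb R^{n+1}$ and $\Omega\subset\mathbb R^m$ be compact.

(i) *State constraints.* For $g$ continuous, take $Z=\{(x,t,u)\in\underline A\times\Omega:g(x,t)\le0\}$. A positive measure on $\underline A\times\Omega$ satisfies the weak constraint $\int\max[g,0]\,d\mu=0$ exactly when it is carried by $Z$. On an interval of positive length, (S3) and continuity give $g(x(t),t)\le0$ for every $t$. Several constraints are treated by intersection.

(ii) *Variable control sets.* Let $\Omega(x,t)\subset\Omega$ be compact and upper semi-continuous on $\underline A$. Its graph is compact, and serves as $Z$.

(iii) *Differential inclusions.* Let $E(x,t)\subset\mathbb R^n$ be non-empty, compact, uniformly bounded and upper semi-continuous on $\underline A$. Take $f(x,t,u)=u$ and let $Z$ be the graph of $E$. The weak constraint $\int\operatorname{dist}(u,E(x,t))\,d\mu=0$ again says that $\mu$ is carried by $Z$.

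---

# PART II. THE CONDITION OF DYNAMIC PROGRAMMING TYPE

## Chapter 6. INTRODUCTION

We consider (S′) with a fixed initial point, $\Gamma_0=\{y_0\}$, and a compact target $\Gamma=\Gamma_1$. Put

$$\Psi\triangleq\{\phi\in C^1:\ L\phi\le\ell\text{ on }Z,\ \ \phi\ge-\chi\text{ on }\Gamma\}.$$

Each $\phi\in\Psi$ gives the lower bound $-\phi(y_0)$ for the cost. The classical verification theorem says that a pair attaining such a bound is optimal. Lewis and Vinter [Le], [VL 2] showed that the test becomes necessary when a sequence of functions is allowed.

Their derivation evaluates the conjugate functionals of a Fenchel program. Below, a single sublinear functional takes its place. The assumption in [Le, §11.2] that the whole target is reachable is not required.

## Chapter 7. THE DUAL PROGRAM

**Theorem (7.1).** *If $\Gamma_0=\{y_0\}$ and (S′) has an admissible pair, then*

$$\eta(S')=\sup\{-\phi(y_0):\phi\in\Psi\}.$$

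**Proof.** For $(g,h)\in C(Z)\times C(\Gamma)$ define

$$p(g,h)\triangleq\inf\{\phi(y_0):\ \phi\in C^1,\ \ L\phi\le-g\text{ on }Z,\ \ \phi\ge h\text{ on }\Gamma\}.$$

The supremum in the theorem is $-p(-\ell,-\chi)$.

The function $\phi=b-at$ satisfies the constraints if $a$, and then $b$, is large. So $p<\infty$. For any $(\mu,\delta_{y_0},\beta)$ in the non-empty set $\mathcal W'$, equation (W3′) gives

$$p(g,h)\ge\int g\,d\mu+\int h\,d\beta. \tag{7.2}$$

Thus $p$ is finite. It is sublinear, since the constraints may be added and multiplied by positive numbers. Taking $(g,h)=(-\ell,-\chi)$ in (7.2) shows that $\eta(W')\ge-p(-\ell,-\chi)$.

Choose a linear $\Lambda\le p$ with $\Lambda(-\ell,-\chi)=p(-\ell,-\chi)$. If $g\le0$ and $h\le0$, the choice $\phi=0$ gives $\Lambda(g,h)\le0$. Hence $\Lambda$ is positive, and

$$\Lambda(g,h)=\int g\,d\mu+\int h\,d\beta$$

for some positive measures $\mu$ on $Z$ and $\beta$ on $\Gamma$.

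For every $\phi\in C^1$ we have $\Lambda(-L\phi,\phi)\le p(-L\phi,\phi)\le\phi(y_0)$. Applying this also to $-\phi$ gives

$$\int\phi\,d\beta-\int L\phi\,d\mu=\phi(y_0).$$

The case $\phi=1$ shows that $\beta$ is a probability measure. So $(\mu,\delta_{y_0},\beta)\in\mathcal W'$, and its cost is $-\Lambda(-\ell,-\chi)=-p(-\ell,-\chi)$. Therefore $\eta(W')=-p(-\ell,-\chi)$, and Theorem (4.1) completes the proof. □

## Chapter 8. NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMALITY

**Theorem (8.1).** *Let $\Gamma_0=\{y_0\}$. An admissible pair $(x(\cdot),\nu)$ ending at $y_1=(x(t_1),t_1)$ solves (S′) if and only if there is a sequence $\phi_k\in\Psi$ for which*

(a) *the functions $t\mapsto\int(\ell-L\phi_k)(x(t),t,u)\,d\nu_t(u)$ tend to zero in $L^1[t_0,t_1]$, and*

(b) *$\phi_k(y_1)+\chi(y_1)\to0$.*

**Proof.** Let $J$ be the cost of the pair. For every $\phi\in\Psi$,

$$J+\phi(y_0)=\int_{t_0}^{t_1}\!\int(\ell-L\phi)(x(t),t,u)\,d\nu_t(u)\,dt+\big[\phi(y_1)+\chi(y_1)\big].$$

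The integrand and the bracket are non-negative. So (a) and (b) together are equivalent to $-\phi_k(y_0)\to J$. Since $J\ge\eta(S')$, Theorem (7.1) shows that such a sequence exists exactly when $J=\eta(S')$. □

**Note.** With $\chi=0$ and $Z$ as in Chapter 5(i), Theorems (7.1) and (8.1) are Theorems (11.13) and (12.4) of [Le]. Other choices of $\chi$ and $Z$ give the value formulae of [Le, §§13.1, 13.2].

## Chapter 9. CONCLUSIONS

The equivalence and structure theorems have been obtained under their original hypotheses from two short lemmas and one estimate. Neither Lipschitz continuity nor convexity of the data was assumed. The proof uses no existence theorem for differential equations or optimal controls, no measurable selection, and no compactness theorem for trajectories.

Compactness of $Z$ is used to guarantee that extreme points exist. We have not treated unbounded control sets, infinite horizons, or constraints imposed on averages $\int g\,d\nu_t$. These are discussed in remarks in [Le, §§7.1, 8.2] and lie outside its main theorems.

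## REFERENCES

[AGS] Ambrosio, L., Gigli, N. and Savaré, G.: *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

[AKR] Augier, N., Korda, M. and Rios-Zertuche, R.: Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control. arXiv:2503.13780.

[BC] Bouchut, F. and Crippa, G.: Uniqueness, renormalization, and smooth approximations for linear transport equations. SIAM J. Math. Anal. 38, 2006, 1316–1328.

[BCFR] Bredies, K., Carioni, M., Fanzon, S. and Romero, F.: On the extremal points of the ball of the Benamou–Brenier energy. arXiv:1907.11589.

[Be] Bernard, P.: Young measures, superposition and transport. Indiana Univ. Math. J. 57, 2008, 247–276.

[BG] Bonicatto, P. and Gusev, N.A.: On the structure of divergence-free measures on $\mathbb R^2$. arXiv:1912.10936.

[DL] DiPerna, R.J. and Lions, P.-L.: Ordinary differential equations, transport theory and Sobolev spaces. Invent. Math. 98, 1989, 511–547.

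[Do] Douglas, R.G.: On extremal measures and subspace density. Michigan Math. J. 11, 1964, 243–246.

[FV] Fleming, W.H. and Vermes, D.: Convex duality approach to the optimal control of diffusions. SIAM J. Control Optim. 27, 1989, 1136–1155.

[JY] Jacod, J. and Yor, M.: Étude des solutions extrémales et représentation intégrale des solutions pour certains problèmes de martingales. Z. Wahrsch. Verw. Gebiete 38, 1977, 83–125.

[Le] Lewis, R.M.: *Problem Equivalence and Necessary Conditions of Relaxed Dynamic Programming Type in Optimal Control.* Ph.D. thesis, Imperial College, University of London, 1977.

[LV] Lewis, R.M. and Vinter, R.B.: Relaxation of optimal control problems to equivalent convex programs. J. Math. Anal. Appl. 74, 1980, 475–493.

[Rub] Rubio, J.E.: Generalized curves and extremal points. SIAM J. Control 13, 1975, 28–47.

[Ru 1] Rudin, W.: *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

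[Ru 2] Rudin, W.: *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[Vi] Vinter, R.B.: Convex duality and nonlinear optimal control. SIAM J. Control Optim. 31, 1993, 518–538.

[VL 1] Vinter, R.B. and Lewis, R.M.: The equivalence of strong and weak formulations for certain problems in optimal control. SIAM J. Control Optim. 16, 1978, 546–570.

[VL 2] Vinter, R.B. and Lewis, R.M.: A necessary and sufficient condition for optimality of dynamic programming type, making no a priori assumptions on the controls. SIAM J. Control Optim. 16, 1978, 571–583.

[You] Young, L.C.: *Lectures on the Calculus of Variations and Optimal Control Theory.* Saunders, 1969.
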